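\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\argmin}{\operatorname*{argmin}}
\let\hat\widehat
\let\tilde\widetilde

\title{Precision matrix estimation for spatio-temporal data,\\ with dependent errors of unknown distribution}
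\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recordings from repeated trials can be modeled as the sum of a signal with temporal dependence and an error with trial-wise dependence. For a single $n\times m$ data matrix with Gaussian errors, Park, Shedden and Zhou estimated the $d$-sparse precision matrix of the signal at the rate $d\sqrt{\log m/n}$ in the operator norm, times a factor that grows with the error variance. We show that this rate requires no moments of the errors and no knowledge of their law. The variance is replaced by $1/J$, where $J$ is the Fisher information of the error law smoothed at the scale of the signal. The quantity $1/J$ is finite for every law, and for a given variance it is largest for Gaussian errors. A lower bound for each individual law shows that, for independent errors and large samples, $J^{-1}d\sqrt{\log m/n}$ is the minimax rate, whether or not the law is known. In the Gaussian Kronecker sum model itself, our theorem removes the earlier conditions on the noise covariance, the condition number and the regression coefficients, and it lowers the bound by at least a factor of the order of the condition number.
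\end{abstract}

\section{Introduction}

Experiments in neuroscience, genomics and environmental science often produce one data matrix, with a row for each trial and a column for each time point. The errors of the recording device can persist from one trial to the next, and occasional gross failures make a normal model for them hard to defend. It is therefore useful to know how the law of the errors limits what can be learned about the conditional independence structure of the signal.

Our starting point is the Kronecker sum model of \citet{RZ17} and \citet{PSZ17}, in which one observes
\begin{equation}\label{eq:model}
X=X_0+W\in\R^{n\times m},\qquad X_0=Z_1A^{1/2},
\end{equation}
with $W=B^{1/2}Z_2$. Here $Z_1,Z_2$ are independent matrices of independent standard normal variables, and $\tr(A)=m$ is known. The target is $\Theta=A^{-1}$, which has at most $d$ nonzero entries in each column. Put $\tau_B=\tr(B)/n$ and $a_{\max}=\max_jA_{jj}$, and let $\beta^j$ be the coefficient vector in the regression of the $j$th column of $X_0$ on the others. Theorem 1 of \citet{PSZ17} states that nodewise regression with a corrected Lasso has operator norm error
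\begin{equation}\label{eq:old}
O_P\Big(\frac{\kappa^2(A)\,\Psi}{\lambda_{\min}^2(A)}\,d\sqrt{\frac{\log m}{n}}\Big),
\qquad
\Psi\ge c\big(\|B\|_2^{1/2}+a_{\max}^{1/2}\big)\max_j\big(\tau_B^{1/2}\|\beta^j\|_2+\Theta_{jj}^{-1/2}\big),
\end{equation}
where $\kappa(A)$ is the condition number and $\Psi\sqrt{\log m/n}$ is the largest penalty level.\footnote{We read the factor printed there as $K(A)$ as $\kappa(A)$, in line with Remark 1 of that paper. The theorem also displays a relative error with $\sqrt d$ in place of $d$. The derivation given for it yields $d$, and Theorem~\ref{thm:lower} below rules out $\sqrt d$ as a uniform bound over the sparse class.} That theorem assumes $\kappa(A)=O(\sqrt{n/\log m})$ and $\tau_B=O(\lambda_{\max}(A))$. It also needs lower bounds on the stable and effective ranks of $B$, and it needs all the norms $\|\beta^j\|_2$ to be comparable. Its estimator is built from the corrected Gram matrix $X^TX/n-\hat\tau_BI_m$, which has no expectation when the errors have infinite variance.

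\subsection{Models and methods}

We keep the Gaussian signal in \eqref{eq:model}, so that $\Theta$ still encodes conditional independence. The matrix $W$ is independent of $X_0$, and its columns are independent copies of a random vector $w=(w_1,\dots,w_n)$ whose law is unknown. Let $F_i$ be the law of $w_i$ and let $F=n^{-1}\sum_iF_i$. For $a>0$, let $f_a$ be the density of $F*\N(0,a)$, and define
\begin{equation}\label{eq:J}
J_a=\int_{\R}\frac{(f_a')^2}{f_a},\qquad\qquad J_{a,R}=\int_{|x|\le R\sqrt a}\frac{(f_a')^2}{f_a}.
\end{equation}
For every $F$ we have $0<J_a\le1/a$, and $J_{a,R}\uparrow J_a$ as $R\to\infty$. The Cram\'er--Rao inequality gives
\begin{equation}\label{eq:CR}
1/J_a\le a+\var(F),
\end{equation}
with equality when $F$ is Gaussian.

The method rests on the following observation. Suppose $A\preceq LI_m$, and add an independent $\N(0,LI_m-A)$ vector to the $i$th row of $X$. The coordinates of the result are independent, with common law $F_i*\N(0,L)$. We may therefore apply any function to them without creating correlation. If a preliminary estimate $\tilde A$ is used in place of $A$, the correlation that remains is proportional to $A-\tilde A$ to first order. Measuring it through an estimate of the score $-f_L'/f_L$ gives a one-step correction of $\tilde A$ whose standard deviation is of order $1/(J_L\sqrt n)$ for i.i.d.\ errors.

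\subsection{Contributions}

Theorem~\ref{thm:upper} extends the rate $d\sqrt{\log m/n}$ to dependent errors with an unknown law and no moments, with the error variance replaced by an inverse Fisher information. The bound is nonasymptotic. It applies, for instance, when 99\% of the entries carry errors of arbitrary size. Corollary~\ref{cor:gauss} specializes it to the Kronecker sum model, where it improves \eqref{eq:old} under fewer assumptions. Theorem~\ref{thm:lower} is a lower bound for each fixed error law, and Corollary~\ref{cor:minimax} shows that the two bounds match for i.i.d.\ errors.

Section~\ref{sec:method} defines the estimator and discusses earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} records their limitations. All proofs are in the Supplementary materials.

\medskip
\noindent{\bf Notation.}
For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the operator norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. The $i$th row of $X$ is $X^i$, the $j$th coordinate vector is $e_j$, and $\one_S$ is the indicator vector of a set $S$. The letters $c,C$ stand for positive absolute constants whose values may vary. We assume $m\ge2$. The class $\A(d,L,M)$ consists of the symmetric $m\times m$ matrices $A$ such that $\tr(A)=m$, $M^{-1}I_m\preceq A\preceq LI_m$, and each column of $A^{-1}$ has at most $d$ nonzero entries.

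\section{The additive graphical model with unknown error law}\label{sec:method}

The inputs of the estimator are the spectral bounds $L$ and $M$, a bound $\rho\ge1$ on the trial-wise dependence (Definition~\ref{def:holder}), and a resolution $R\ge2$. Set
\[
\ve=\sqrt{\rho\log m/n}.
\]
We describe the estimator on the scale where $L=1$. In general, one applies it to $X/\sqrt L$, with $LM$ in place of $M$ and with known trace $m/L$, and divides the output by $L$.

\medskip
\noindent{\bf A preliminary estimate.}
For $x\in\R^m$ let $\hat\varphi(x)=|n^{-1}\sum_i\exp(\mathrm i\langle x,X^i\rangle)|$.

\medskip
\noindent{\bf Algorithm 1: Obtain $\tilde A$.}\\
{\bf (1)} Draw $\lceil2R^4\log m\rceil$ independent uniform points in $[R^{-4},1]$. Let $\omega$ be the one that maximizes $\hat\varphi(\omega e_1)$.\\
{\bf (2)} For $j\ne k$ set
\[
\tilde A_{jk}=\frac1{2\omega^2}\log\frac{\hat\varphi(\omega e_j-\omega e_k)}{\hat\varphi(\omega e_j+\omega e_k)},
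\qquad
\tilde A_{jj}=\tilde c-\frac2{\omega^2}\log\hat\varphi(\omega e_j),
\]
where $\tilde c$ is determined by $\tr(\tilde A)=\tr(A)$.

\medskip
\noindent{\bf The one-step correction.}
We average over the added Gaussian noise instead of drawing it. For bounded functions $\psi,\chi$, a number $v\ge0$ and a $2\times2$ matrix $V\succeq0$, define
\begin{align*}
T_j(\psi;v)&=\frac1n\sum_{i=1}^n\E_\xi\,\psi(X_{ij}+\xi),&&\xi\sim\N(0,v),\\
T_{jk}(\psi,\chi;V)&=\frac1n\sum_{i=1}^n\E_\xi\,\psi(X_{ij}+\xi_1)\chi(X_{ik}+\xi_2),&&\xi\sim\N(0,V).
\end{align*}
Let $\tilde v_j=\max(1-\tilde A_{jj},0)$. Let $\tilde V^{jk}$ be the positive semidefinite matrix nearest, in Frobenius norm, to the principal submatrix of $I_m-\tilde A$ indexed by $(j,k)$. Fix an even $C^\infty$ function $b\ge0$, supported in $[-1,1]$, with $\sum_{\nu\in\mathbb Z}b(x-\nu)=1$. Put $b_\nu(x)=b(R^{17}x-\nu)$ for the integers $|\nu|\le3R^{18}$.

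\medskip
\noindent{\bf Algorithm 2: Obtain $\hat A$ with input $\tilde A$.}\\
{\bf (1)} Estimate the scores of order $\ell=1,2$ by
\[
\hat g_\ell=\sum_\nu\frac{T_1(b_\nu^{(\ell)};\tilde v_1)}{T_1(b_\nu;\tilde v_1)+R^{-35}}\,b_\nu,
\qquad\text{and set}\quad
\hat g=\hat g_1-T_1(\hat g_1;\tilde v_1),\quad \hat h=\hat g_2 .
\]
{\bf (2)} Compute
\[
\hat\alpha=T_{12}(\hat g',\hat g';\tilde V^{12}),\qquad
\hat\beta=T_1(\hat h'';\tilde v_1),\qquad
\hat\sigma=\hat\alpha^{-1}T_{12}(\hat g^2,\hat g^2;\tilde V^{12})^{1/2}+\hat\beta^{-1/2}.
\]
{\bf (3)} For $j\ne k$ set
\[
\hat A_{jk}=-\tilde V^{jk}_{12}+\hat\alpha^{-1}T_{jk}(\hat g,\hat g;\tilde V^{jk}),
\qquad
\hat A_{jj}=\hat c-\tilde v_j+2\hat\beta^{-1}T_j(\hat h;\tilde v_j),
\]
where $\hat c$ is determined by $\tr(\hat A)=\tr(A)$.

\medskip
\noindent{\bf Algorithm 3: Obtain $\hat\Theta$ with input $\hat A$.}\\
{\bf (1)} Let $\lambda=C_1\hat\sigma\ve$, for an absolute constant $C_1$. Let the $j$th column of $\tilde\Theta$ minimize $\|\theta\|_1$ subject to $\|\hat A\theta-e_j\|_\infty\le\lambda M$.\\
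{\bf (2)} Return $\hat\Theta\in\argmin\{\|\Theta'-\tilde\Theta\|_1:\ \Theta'\text{ symmetric},\ I_m\preceq\Theta'\preceq MI_m\}$.

\medskip
If a step is undefined or a program is infeasible, we return $I_m$. The programs in Algorithm 3 are convex, and no step uses $d$ or $F$.

\subsection{Related work}

The bound \eqref{eq:old} builds on \citet{LW12} and \citet{RZ17}. Later, \citet{FJSZ19} studied the graphical Lasso with indefinite inputs such as the corrected Gram matrix, and \citet{ZPS25} extended the nodewise analysis to subgaussian $Z_1$ and $Z_2$. These methods work with second moments. The last paper allows a non-Gaussian signal, which we do not. Without measurement error, the minimax rate for sparse precision matrices is due to \citet{CLZ16}.

The closest work without moment conditions is \citet{BTT19}, who estimate a sparse Gaussian covariance matrix from the empirical characteristic function. Their errors may be dependent across columns, and their minimax rates are logarithmic in $n/\log m$. Algorithm 1 adapts their idea. In our model the columns of $W$ are independent, so the error law cancels from a ratio and a parametric rate results. Under cellwise contamination, the bounds of \citet{LT18} contain a term proportional to the contaminated fraction. Their outliers replace the signal, whereas ours are added to it.

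That Fisher information can replace variance in high-dimensional matrix problems is known from spiked models \citep{PWBM18}, and \citet{MRY18} adapt to an unknown smooth noise density with finite variance. In those problems the entries of the signal are negligible relative to the noise, so the score transform can be linearized. Here they are not, which is why we first decorrelate. Fisher information after Gaussian smoothing is used for location estimation by \citet{GLPV22}.

We also borrow several devices. One-step correction with an estimated score goes back to \citet{Stone75} and \citet{Bickel82}, and our score estimate is a diagonal version of the criterion of \citet{Cox85}. Adding Gaussian noise to make a covariance matrix diagonal appears in work on knockoffs \citep{LF21}. Algorithm 3 combines the program of \citet{CLL11} with the symmetrization of \citet{Yuan10}. The lower bound changes one row at a time, as in \citet{CZ12}. Their Gaussian likelihood calculation is unavailable for a general $F$. We transfer it through a contraction inequality, which uses the link between Poincar\'e constants and $\chi^2$ contraction; see \citet{KO25} for Gaussian channels.

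\section{Theoretical properties}\label{sec:theory}

Since the errors need not have a covariance matrix, we measure their dependence by the exponent in H\"older's inequality.

\begin{definition}\label{def:holder}
A family of random elements $(Y_1,\dots,Y_n)$ is \emph{$\rho$-H\"older} if
\[
\E\prod_{i=1}^n\psi_i(Y_i)\le\prod_{i=1}^n\big(\E\,\psi_i(Y_i)^\rho\big)^{1/\rho}
\qquad\text{for all measurable }\psi_i\ge0 .
\]
\end{definition}

Independent families are $1$-H\"older. A centered Gaussian vector with covariance $\Sigma$ is $\rho$-H\"older whenever $\Sigma\preceq\rho\diag(\Sigma)$ \citep[Theorem 1(i)]{CDP15}. The property is preserved by coordinatewise maps, so Gaussian copulas with arbitrary marginals are covered. It also holds if the $Y_i$ are functions of independent variables, each of which enters at most $\rho$ of the $Y_i$ \citep{Finner92}. This includes finite moving averages of arbitrary innovations.

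We use three assumptions.
\begin{enumerate}
\item[(B1)] $A\in\A(d,L,M)$.
\item[(B2)] Either (a) $F_1=\dots=F_n$, or (b) each $F_i$ is symmetric about zero.
\item[(B3)] For some $a_*\in[0,\lambda_{\min}(A)]$, the family $(w_i+\sqrt{a_*}z_i)_{i\le n}$ is $\rho$-H\"older, where the $z_i$ are standard normal, independent of each other and of $w$.
\end{enumerate}
In case (a) the common law is arbitrary, and need not be centered or symmetric.

\begin{theorem}\label{thm:upper}
There are positive absolute constants $R_0,\gamma,C_1,C$ with the following property. Suppose (B1)--(B3) hold, and
\begin{equation}\label{eq:cond}
R_0\le R\le\ve^{-\gamma},\qquad LJ_{L,R}\ge1/R .
\end{equation}
Then, with probability at least $1-4/m^2$,
\[
\|\hat\Theta-\Theta\|_2\le CM^2\sigma\,d\sqrt{\frac{\rho\log m}{n}},
\qquad\text{where}\quad
\sigma=\begin{cases}1/J_{L,R}&\text{in case (a)},\\[2pt] 1/(LJ_{L,R}^2)&\text{in case (b)}.\end{cases}
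\]
\end{theorem}

The choice $R=\ve^{-\gamma}$ requires no knowledge of $F$. With this choice and any fixed $F$ and $L$, condition \eqref{eq:cond} holds and $J_{L,R}\ge J_L/2$ as soon as $\ve$ is small enough.

\begin{remark}\label{rem:ball}
Suppose that $F$ gives mass at least $p$ to an interval of length $4\sqrt L$ whose center $x_0$ satisfies $|x_0|\le R\sqrt L$. If $R\ge(38/p)^2$, then
\begin{equation}\label{eq:ball}
LJ_{L,R}\ge(p/38)^2\ge1/R .
\end{equation}
To see this, scale so that $L=1$. Then $f_1(x_0)\ge p/19$, whereas $\min_{[-R,R]}f_1\le1/(2R)\le p/38$. By Cauchy--Schwarz, $J_{1,R}^{1/2}\ge\int_{-R}^R|f_1'|\ge p/38$.

Thus $\sigma\le CL/p^2$ in case (a), regardless of where the remaining mass lies. The fraction $p$ may even tend to zero as a small power of $\ve$. There is also a gain for bounded errors. If $w_i=\pm\sqrt{\tau_B}$ with equal probabilities and $\tau_B\le LR^2$, then $\sigma\le CL$, the same order as with no errors. In contrast, the off-diagonal entries of the Gram matrix then have standard deviation at least $\tau_B/\sqrt n$.
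\end{remark}

\begin{corollary}\label{cor:gauss}
Let $W=B^{1/2}Z_2$ be Gaussian, with any $B\succeq0$. Let $\tr(A)=m$, and let the columns of $\Theta$ be $d$-sparse. Take $L=\lambda_{\max}(A)+\tau_B$, $M=1/\lambda_{\min}(A)$, $\rho=1+M\|B\|_2$ and $R=\max(R_0,2600)$. Then, for all $n$ and $d$, with probability at least $1-4/m^2$,
\begin{equation}\label{eq:gauss}
\|\hat\Theta-\Theta\|_2\le C\,\frac{\lambda_{\max}(A)+\tau_B}{\lambda_{\min}^2(A)}
\Big(1+\frac{\|B\|_2}{\lambda_{\min}(A)}\Big)^{1/2}d\sqrt{\frac{\log m}{n}} .
\end{equation}
\end{corollary}

\begin{remark}
Both $a_{\max}$ and $1/\Theta_{jj}$ are at least $\lambda_{\min}(A)$. Hence the factor in \eqref{eq:old} satisfies $\Psi\ge c\lambda_{\min}(A)(1+\|B\|_2/\lambda_{\min}(A))^{1/2}$. Under the assumption $\tau_B=O(\lambda_{\max}(A))$ made for \eqref{eq:old}, the ratio of \eqref{eq:gauss} to \eqref{eq:old} is therefore $O(1/\kappa(A))$. None of the side conditions listed after \eqref{eq:old} is needed for \eqref{eq:gauss}. In both results the tuning depends on spectral quantities of $A$ and $B$.
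\end{remark}

\subsection{A lower bound for every error law}

In this subsection the entries of $W$ are i.i.d.\ with law $F$. Estimators may be randomized and may depend on $F,d,L,M$.

\begin{theorem}\label{thm:lower}
There are positive absolute constants $C_2,c$ with the following property. Let $d,L,M\ge2$ and $m\ge C_2Ld^2$. Let $a\ge1/M$ and $0<\delta\le a$ satisfy $a+3\delta\le L$. Then, for every law $F$ and every estimator $\check\Theta$,
\[
\sup_{A\in\A(d,L,M)}\PP\Bigg(\|\check\Theta-\Theta\|_2\ge\frac{c}{a^2}
\min\bigg\{\frac d{J_a}\sqrt{\frac{\log(m/(Ld^2))}{n}},\ \sqrt{\delta^3J_a}\bigg\}\Bigg)\ge0.9 .
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $d,L,M\ge2$, and let $C_2Ld^2\le m^{1-\varsigma}$ for some $\varsigma\in(0,1)$. Put $\rho=1$ and $R=\ve^{-\gamma}$, and suppose
\begin{equation}\label{eq:regime}
R\ge\max\{R_0,\,2/(LJ_L)\},\qquad J_{L,R}\ge J_L/2,\qquad d\ve\le(LJ_L)^3 .
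\end{equation}
Define
\[
r_n=\frac{d}{J_L}\sqrt{\frac{\log m}{n}} .
\]
For every $A\in\A(d,L,M)$, we have $\|\hat\Theta-\Theta\|_2\le CM^2r_n$ with probability at least $1-4/m^2$. For every estimator $\check\Theta$, there is an $A\in\A(d,L,M)$ such that $\|\check\Theta-\Theta\|_2\ge c\sqrt\varsigma\,L^{-2}r_n$ with probability at least $0.9$.
\end{corollary}

\begin{remark}
For each fixed $F$ and $L$, condition \eqref{eq:regime} holds once $d\sqrt{\log m/n}$ is small enough. The constants in Corollary~\ref{cor:minimax} do not depend on $F$. The error law therefore affects the rate only through $J_L$, and knowing the law does not improve the rate. By \eqref{eq:CR}, Gaussian errors are least favorable among errors of a given variance, up to these constants.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the additive model with independent error columns, the precision matrix of a Gaussian signal can be estimated at the usual sparse rate without any moment of the errors. For i.i.d.\ errors, the cost of the error law is its inverse smoothed Fisher information, and one estimator attains this cost for all laws.

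The results have limitations. The exponent $\gamma$ delivered by our proof is very small, and the powers of $R$ in the algorithms were chosen to keep the argument short, so we do not offer them as practical tuning rules. We do not claim that the factor $\sqrt\rho$, the value of $\sigma$ in case (b), or the joint dependence on $L$ and $M$ is optimal. Finally, both the decorrelation step and the lower bound use the normality of the signal.

\appendix
\section*{Supplementary materials}

Section~\ref{sec:setup} fixes conventions and Section~\ref{sec:lemmas} states four lemmas. The theorems and corollaries are deduced from them in Sections~\ref{sec:pf1} and~\ref{sec:pf2}. The lemmas are proved in Section~\ref{sec:pflem}.

\section{Conventions and population quantities}\label{sec:setup}

Dividing $X$ by $\sqrt L$ multiplies $\Theta$, $M$ and $J_{L,R}$ by $L$ and preserves the form of Theorem~\ref{thm:upper}. In its proof we therefore take $L=1$, so that $A\preceq I_m$, $M\ge1$, and $\tr(A)$ is known. We write $f=f_1$ and $J=J_{1,R}\in[1/R,1]$.

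The symbol $K_R$ denotes a quantity of the form $CR^C$, which may change from line to line. It is enlarged only finitely many times. Since $R\ge2$ and $\ve\le R^{-1/\gamma}$, a small enough absolute $\gamma$ ensures that $K_R\sqrt\ve\le1$ for each such quantity.

Let $z$ be a standard normal variable independent of $w$. Put
\[
P_i\psi=\E\,\psi(w_i+z),\qquad P\psi=\frac1n\sum_iP_i\psi=\int\psi f,\qquad
\Lambda(\psi,\chi)=\frac1n\sum_i(P_i\psi)(P_i\chi).
\]
Let $v_j=1-A_{jj}$, and let $V^{jk}$ be the principal submatrix of $I_m-A$ indexed by $(j,k)$. If $\xi\sim\N(0,I_m-A)$ is independent of $X$, then $X^i+\xi$ has i.i.d.\ coordinates with law $P_i$. Consequently
\begin{equation}\label{eq:mean}
\E\,T_{jk}(\psi,\chi;V^{jk})=\Lambda(\psi,\chi)\quad(j\ne k),\qquad \E\,T_j(\psi;v_j)=P\psi .
\end{equation}

Let $s_\ell=(-1)^\ell f^{(\ell)}/f$. Let $U$ be the sum of $z$ and an independent variable with law $F$. Differentiating the Gaussian kernel gives $s_1(U)=\E[z\mid U]$ and $s_2(U)=\E[z^2-1\mid U]$. By Jensen's inequality,
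\begin{equation}\label{eq:mom}
Ps_1^2\le1,\qquad Ps_1^4\le3,\qquad Ps_2^2\le2,\qquad Ps_2^4\le60 .
\end{equation}
Moreover, $f$ and its first three derivatives are bounded by an absolute constant. The population versions of the quantities in Algorithm 2 are
\[
g_\ell=\sum_\nu\frac{Pb_\nu^{(\ell)}}{Pb_\nu+R^{-35}}\,b_\nu,\qquad g=g_1-Pg_1,\qquad h=g_2,
\]
\[
\alpha=\Lambda(g',g'),\qquad\beta=Ph'',\qquad\sigma_*=\alpha^{-1}\Lambda(g^2,g^2)^{1/2}+\beta^{-1/2}.
\]

\section{Main lemmas}\label{sec:lemmas}

Lemmas~\ref{lem:score}--\ref{lem:dev} are stated under the assumptions of Theorem~\ref{thm:upper}, with $L=1$. Lemma~\ref{lem:contr} is used for the lower bound.

\begin{lemma}\label{lem:score}
We have $P_ig=0$ for every $i$, and
\[
\alpha\ge J^2/4,\qquad J^2/18\le\beta\le2,\qquad Ph^2\le\beta,\qquad 2^{-1/2}\le\sigma_*\le12\,\sigma .
\]
\end{lemma}

\begin{lemma}\label{lem:pilot}
On an event $\B_1$ of probability at least $1-2/m^2$, we have $\|\tilde A-A\|_{\max}\le K_R\ve$.
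\end{lemma}

\begin{lemma}\label{lem:dev}
On an event $\B_0$ of probability at least $1-4/m^2$, Algorithms 1 and 2 are well defined, $\sigma_*/2\le\hat\sigma\le2\sigma_*$, and
\begin{equation}\label{eq:dev}
\|(\hat A-A)\theta\|_\infty\le C\sigma_*\ve\|\theta\|_2+K_R\ve^2\|\theta\|_1
\qquad\text{for all }\theta\in\{e_j,\Theta e_j:\ j\le m\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:contr}
Let $Y\sim\N(0,\Sigma)$, and let $N$ be independent of $Y$, with i.i.d.\ coordinates of density $f_a$. Let $\eta\ge\|\Sigma\|_2J_a$. For square integrable $\psi(Y)$, put $\T\psi=\E[\psi(Y)\mid Y+N]$.
\begin{enumerate}
\item[(i)] If $\E\psi(Y)=0$, then $\E(\T\psi)^2\le\eta\,\E\psi(Y)^2$.
\item[(ii)] If $Y=(Y',Y'')$ has independent blocks and $\E[\psi(Y)\mid Y']=\E[\psi(Y)\mid Y'']=0$, then $\E(\T\psi)^2\le\eta^2\,\E\psi(Y)^2$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

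Work on $\B_0$. For $C_1$ large, Lemmas~\ref{lem:score} and~\ref{lem:dev} give $\ve\le\lambda\le24C_1\sigma\ve$. It suffices to show that $\|\hat\Theta-\Theta\|_2\le32dM^2\lambda$. Both matrices have their spectra in $[1,M]$, so this is immediate if $8dM\lambda>1$.

Suppose $8dM\lambda\le1$. Then $d\le1/\ve$, and every vector in \eqref{eq:dev} satisfies
\[
K_R\ve^2\|\theta\|_1\le K_R\ve^{3/2}\|\theta\|_2\le\ve\|\theta\|_2 .
\]
Hence, for $C_1$ large, the right side of \eqref{eq:dev} is at most $\lambda\|\theta\|_2$. This gives
\[
\|\hat A-A\|_{\max}\le\lambda,\qquad\|\hat A\Theta e_j-e_j\|_\infty\le\lambda M\quad(j\le m).
\]
So $\Theta e_j$ is feasible in step (1) of Algorithm 3. Let $u=(\tilde\Theta-\Theta)e_j$, and let $S$ be the support of $\Theta e_j$. Optimality gives $\|u_{S^c}\|_1\le\|u_S\|_1$, so $\|u\|_1^2\le4d\|u\|_2^2$. Feasibility gives $\|\hat Au\|_\infty\le2\lambda M$. Therefore
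\[
\frac{\|u\|_1^2}{4dM}\le u^TAu\le u^T\hat Au+\lambda\|u\|_1^2\le2\lambda M\|u\|_1+\frac{\|u\|_1^2}{8dM},
\]
and $\|u\|_1\le16dM^2\lambda$. Since $\Theta$ is feasible in step (2) and $\hat\Theta-\Theta$ is symmetric,
\[
\|\hat\Theta-\Theta\|_2\le\|\hat\Theta-\Theta\|_1\le2\|\tilde\Theta-\Theta\|_1\le32dM^2\lambda .
\]
This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Conditions (B1) and (B2)(b) hold. With $a_*=1/M$,
\[
B+a_*I_n\preceq\rho\,a_*I_n\preceq\rho\diag(B+a_*I_n),
\]
so (B3) follows from the theorem of \citet{CDP15} quoted after Definition~\ref{def:holder}. The law $F$ is centered with variance $\tau_B\le L$. By Chebyshev's inequality, \eqref{eq:ball} applies with $x_0=0$ and $p=3/4$, and so $\sigma\le CL$. If $\ve\le R^{-1/\gamma}$, Theorem~\ref{thm:upper} gives \eqref{eq:gauss}. Otherwise $\ve$ exceeds an absolute constant, and $\|\hat\Theta-\Theta\|_2\le M\le CM^2Ld\ve$ because $LM\ge1$.
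\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pf2}

We construct a random graph in which each vertex on one side carries a hidden label. We show that the labels cannot be recovered, whereas an accurate estimate of $\Theta$ would reveal them.

\medskip
\noindent{\bf Step 1: the random graph.}
Put
\[
r=d-1,\qquad Q=10\big\lfloor\sqrt{m/(400Lr^2)}\big\rfloor,\qquad k=r^2Q .
\]
For $C_2$ large, $Q$ exceeds any prescribed absolute constant, and $\log Q\ge c\log(m/(Ld^2))$. Take disjoint sets of coordinates $\V$ and $\U$ of sizes $Qk$ and $Qk/100$. Their total size $p$ is at most $m/(2L)$. Split $\V$ into groups $\V_1,\dots,\V_Q$ of size $k$, and split each group into $r$ cells of size $rQ$.

Independently for each $u\in\U$, draw a uniform label $q_u\in\{1,\dots,Q\}$. Then draw a set $S_u$ by taking one uniform point from each cell of $\V_{q_u}$, independently. Join $u$ to each $v\in S_u$, unless $v$ belongs to more than $r$ of the sets. Let $G$ be the $p\times p$ adjacency matrix. All degrees are at most $r$.

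Call $u$ \emph{good} if each point of $S_u$ belongs to at most $r-1$ of the other sets. A given point lies in a given set with probability $1/(rQ^2)$. Hence
\begin{equation}\label{eq:good}
\PP(u\text{ is not good})\le r\binom{|\U|}{r}(rQ^2)^{-r}\le r(e/100)^r\le0.03 .
\end{equation}

\medskip
\noindent{\bf Step 2: the covariance matrices.}
For a small absolute constant $c_0\le1/12$, put
\begin{equation}\label{eq:t}
t=\frac{c_0}{a}\min\bigg\{\frac1{J_a}\sqrt{\frac{\log Q}{n}},\ \frac{\sqrt{\delta^3J_a}}{r}\bigg\},\qquad a_0=a+2\delta\le3a .
\end{equation}
Since $\delta J_a\le1$, we have $rt\le c_0\delta/a\le c_0$. Define
\[
H(G)=(I_p-tG)^{-1},\qquad\vartheta(G)=\frac{a_0p}{\tr H(G)},\qquad A(G)=\vartheta(G)H(G).
\]
The Neumann series shows that $\|H(G)-I_p\|_1\le2rt$ and that the diagonal entries of $H(G)$ are at least one. Thus $a_0(1-2rt)\le\vartheta(G)\le a_0$, and
\begin{equation}\label{eq:l1}
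\|A(G)-a_0I_p\|_1\le4a_0rt\le\delta .
\end{equation}
Extend $A(G)$ to an $m\times m$ block diagonal matrix, using $(m-pa_0)/(m-p)\in[1/2,2]$ times the identity on the other coordinates. The result lies in $\A(d,L,M)$. The added columns of $X$ are independent of $G$ and of the first $p$ columns, so we treat them as part of the randomization of the estimator.

\medskip
\noindent{\bf Step 3: changing one vertex.}
Fix $u\in\U$ and condition on the labels and sets of all other vertices. Let $G_0$ be the graph built from those sets alone, with $u$ isolated. Call a possible value $S$ of $S_u$ \emph{admissible} if it makes $u$ good. The resulting graph $G_S$ is then $G_0$ together with the edges from $u$ to $S$.

Put $\Sigma_0=A(G_0)-aI_p$ and $\Sigma_S=A(G_S)-aI_p$. By \eqref{eq:l1}, their spectra lie in $[\delta,3\delta]$. A row of the data has the law of $Y+N$, where $N$ is as in Lemma~\ref{lem:contr} and $Y$ is Gaussian with covariance $\Sigma_0$ or $\Sigma_S$. Write $\E_0$ for expectation under $\Sigma_0$, and define $\T$ under that law. If $\ell_S$ is the density of $\N(0,\Sigma_S)$ with respect to $\N(0,\Sigma_0)$, then $\T\ell_S$ is the likelihood ratio for one row.

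List $u$ first, so that $H(G_0)=\diag(1,H_*)$ with $\|H_*\|_1\le2$, and $\Sigma_0=\diag((\Sigma_0)_{uu},\Sigma_*)$. Block inversion gives
\[
H(G_S)-H(G_0)=\begin{pmatrix}h_S-1&th_S\one_S^TH_*\\ th_SH_*\one_S&t^2h_SH_*\one_S\one_S^TH_*\end{pmatrix},
\qquad h_S=\frac1{1-t^2\one_S^TH_*\one_S}\le1+4rt^2 .
\]
The two diagonal blocks are positive semidefinite, with total trace at most $Crt^2$. It follows that $|\vartheta(G_S)-\vartheta(G_0)|\le Cart^2/p$. Write
\[
D_S=\Sigma_0^{-1/2}(\Sigma_S-\Sigma_0)\Sigma_0^{-1/2}=O_S+E_S,
\]
where $O_S$ contains the two off-diagonal blocks and $E_S$ the two diagonal blocks. Set $x=a^2rt^2/\delta^2\le c_0^2$. Using $\|H(G_0)\|_F\le2\sqrt p$ and $\delta\le a$, we obtain
\begin{equation}\label{eq:OE}
\|O_S\|_F\le C\sqrt x,\qquad\|E_S\|_F\le Cart^2/\delta\le Cx .
\end{equation}
For admissible $S,S'$,
\[
\tr(O_SO_{S'})=\frac{2t^2\,\vartheta(G_S)\vartheta(G_{S'})h_Sh_{S'}}{(\Sigma_0)_{uu}}\;\one_S^TH_*\Sigma_*^{-1}H_*\one_{S'} .
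\]
By \eqref{eq:l1}, $\|\Sigma_*-2\delta I\|_1\le\delta$, so $\|\Sigma_*^{-1}\|_1\le1/\delta$. Let $\Phi$ be the matrix of absolute values of the entries of $(\delta/4)H_*\Sigma_*^{-1}H_*$. It is symmetric, its row sums are at most one, and
\begin{equation}\label{eq:OO}
|\tr(O_SO_{S'})|\le C(at/\delta)^2\,\one_S^T\Phi\one_{S'} .
\end{equation}

\medskip
\noindent{\bf Step 4: passing through the errors.}
Gaussian integration gives $\E_0\ell_S\ell_{S'}=\det(I_p-D_SD_{S'})^{-1/2}$. By \eqref{eq:OE}, $|\tr((D_SD_{S'})^j)|\le(Cx)^j$ for all $j\ge1$, and $\tr(O_SE_{S'})=0$. Expanding the logarithm of the determinant, for $c_0$ small, yields
\[
\E_0\ell_S\ell_{S'}=1+\tfrac12\tr(O_SO_{S'})+O(x^2),
\]
with an absolute implied constant. The reflection $y_u\mapsto-y_u$ preserves $\N(0,\Sigma_0)$ and changes $D_S$ into $-O_S+E_S$, to which the same expansion applies. Let $\ell_S^{\rm o}$ and $\ell_S^{\rm e}$ be the odd and even parts of $\ell_S-1$ under this reflection. Then
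\[
\E_0\ell^{\rm o}_S\ell^{\rm o}_{S'}=\tfrac12\tr(O_SO_{S'})+O(x^2),\qquad
\E_0\ell^{\rm e}_S\ell^{\rm e}_{S'}=O(x^2).
\]
Because $\ell_S(-y)=\ell_S(y)$, the function $\ell^{\rm o}_S$ is odd in $y_u$ and is also odd in the block of remaining coordinates. Thus Lemma~\ref{lem:contr}(ii) applies to linear combinations of the $\ell_S^{\rm o}$, and Lemma~\ref{lem:contr}(i) applies to those of the $\ell_S^{\rm e}$, with $\eta=3\delta J_a\le3$.

Consider the two positive semidefinite matrices, indexed by admissible sets,
\[
\Gamma_{SS'}=\E_0\big[\T(\ell_S-1)\,\T(\ell_{S'}-1)\big],\qquad
\Gamma^*_{SS'}=2\eta^2\,\E_0\ell^{\rm o}_S\ell^{\rm o}_{S'}+2\eta\,\E_0\ell^{\rm e}_S\ell^{\rm e}_{S'} .
\]
The lemma and the inequality $(y+y')^2\le2y^2+2y'^2$ show that $\Gamma\preceq\Gamma^*$. By the Schur product theorem,
\begin{equation}\label{eq:schur}
\big[(1+\Gamma_{SS'})^n\big]_{S,S'}\preceq\big[(1+\Gamma^*_{SS'})^n\big]_{S,S'} .
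\end{equation}
The choice \eqref{eq:t} gives $n(atJ_a)^2\le c_0^2\log Q$ and
\[
\eta x^2=3(atJ_a)^2\,\frac{(art)^2}{\delta^3J_a}\le3(atJ_a)^2 .
\]
Together with \eqref{eq:OO}, this shows that for $c_0$ small,
\begin{equation}\label{eq:Gstar}
n|\Gamma^*_{SS'}|\le\mu\,(1+\one_S^T\Phi\one_{S'}),\qquad\mu=\tfrac12\log Q .
\end{equation}

\medskip
\noindent{\bf Step 5: the label cannot be recovered.}
For $q\le Q$, let
\[
\mathcal L_q=(rQ)^{-r}\sum_{S\subset\V_q\text{ admissible}}\ \prod_{i=1}^n(\T\ell_S)(X^i).
\]
By \eqref{eq:schur} and \eqref{eq:Gstar}, $\E_0\mathcal L_q^2\le e^\mu\,\E\exp(\mu\one_S^T\Phi\one_{S'})$, where $S,S'$ are drawn independently from $\V_q$ as in Step 1. Fix $S$ and put $y=\Phi\one_S$. Then $0\le y_v\le1$ and $\sum_vy_v\le r$. Since $e^{\mu y_v}\le1+e^\mu y_v$,
\[
\E_{S'}\exp\Big(\mu\sum_{v\in S'}y_v\Big)\le\prod_{\text{cells}}\Big(1+\frac{e^\mu}{rQ}\sum_{v\in\text{cell}}y_v\Big)\le\exp(e^\mu/Q)\le e .
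\]
Hence $\E_0\mathcal L_q^2\le e\sqrt Q$. For any estimator $\check q_u$ of the label, Cauchy--Schwarz bounds the conditional probability that $u$ is good and $\check q_u=q_u$ by
\[
\frac1Q\sum_q\E_0\big[1\{\check q_u=q\}\mathcal L_q\big]\le\frac1Q\Big(\sum_q\E_0\mathcal L_q^2\Big)^{1/2}\le\sqrt e\,Q^{-1/4}\le0.02 .
\]
With \eqref{eq:good}, each $u$ is good and mislabeled with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$, at least half of the vertices in $\U$ are good and mislabeled.

\medskip
\noindent{\bf Step 6: the operator norm.}
Let $\Xi$ be the $|\V|\times Q$ matrix with orthonormal columns $\one_{\V_q}/\sqrt k$. Take $\check q_u$ to be the position of a largest entry in row $u$ of $-\check\Theta_{\U\V}\Xi$. If $u$ is good, row $u$ of $-\Theta_{\U\V}\Xi$ has exactly one nonzero entry. It is in position $q_u$ and is at least $rt/(a_0\sqrt k)$. If $u$ is also mislabeled, the squared distance between the two rows is at least $(rt)^2/(2a_0^2k)$. On the event from Step 5,
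\[
Q\|\check\Theta-\Theta\|_2^2\ge\|(\check\Theta-\Theta)_{\U\V}\,\Xi\|_F^2\ge\frac{Qk}{200}\cdot\frac{(rt)^2}{2a_0^2k}.
\]
Thus $\|\check\Theta-\Theta\|_2\ge rt/(60a)$ with probability at least $0.9$ under the prior, and hence under at least one matrix in its finite support. Substituting \eqref{eq:t} and $r\ge d/2$ proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $\delta=L^2J_L/60\le L/60$ and $a=L-3\delta\ge0.95L$. These values are allowed in Theorem~\ref{thm:lower}. Convolution decreases Fisher information, so $J_a\ge J_L$.

For the reverse comparison, let $w_1\sim F$. The minimum mean square error for estimating $w_1$ from $w_1+\sqrt v\,z$ equals $v-v^2J_v$. For every law $F$ and every $v>0$, its derivative with respect to $1/v$ is $-\E[\var(w_1\mid w_1+\sqrt v\,z)^2]$ \citep{GWSV11}. Its derivative with respect to $v$ is therefore $\E[\var(z\mid w_1+\sqrt v\,z)^2]\le3$. Integrating from $a$ to $L$ gives
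\[
a^2J_a\le L^2J_L+2(L-a)=1.1\,L^2J_L,
\]
so $J_a\le2J_L$. Finally, $\sqrt{\delta^3J_a}\ge cL^3J_L^2\ge cr_n$ by \eqref{eq:regime}, and $\log(m/(Ld^2))\ge\varsigma\log m$. Theorem~\ref{thm:lower} now gives the claim.
\end{proof}

\section{Proof of lemmas}\label{sec:pflem}

\subsection{Preliminary results}

\begin{lemma}\label{lem:bern}
Assume (B3). Let $\psi:\R^m\to\R$ be bounded, with $n^{-1}\sum_i\E\psi(X^i)^2\le v$. For every $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1n\sum_i\big(\psi(X^i)-\E\psi(X^i)\big)\Big|\le\sqrt{\frac{2\rho vx}{n}}+\frac{\rho\|\psi\|_\infty x}{n}.
\]
\end{lemma}

\begin{proof}
If $(Y_i)$ and $(Y_i')$ are independent $\rho$-H\"older families, then so is the family of pairs, because
\[
\E\prod_i\psi_i(Y_i,Y_i')\le\E_Y\prod_i\big(\E_{Y'}\psi_i(Y_i,Y_i')^\rho\big)^{1/\rho}\le\prod_i\big(\E\,\psi_i(Y_i,Y_i')^\rho\big)^{1/\rho}.
\]
In law, $X$ is the sum of two independent matrices. One has independent $\N(0,A-a_*I_m)$ rows, and the other has independent columns distributed as $(w_i+\sqrt{a_*}z_i)_{i\le n}$. Hence the family of rows $(X^i)$ is $\rho$-H\"older.

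Put $\Delta_i=\psi(X^i)-\E\psi(X^i)$. For $|t|<1/(\rho\|\psi\|_\infty)$, the usual Bernstein bound on each moment generating function gives
\[
\log\E e^{t\sum_i\Delta_i}\le\frac1\rho\sum_i\log\E e^{\rho t\Delta_i}\le\frac{\rho nvt^2}{2(1-\rho\|\psi\|_\infty|t|)} .
\]
Chernoff's bound completes the proof.
\end{proof}

We will use the following consequence twice. Given at most $K_Rm^3$ functions bounded by $K_R$, all their averages over the rows are within $K_R\ve$ of their means, with probability at least $1-1/m^2$. This follows by taking $x=\log(2K_Rm^5)$.

\subsection{Proof of Lemma~\ref{lem:score}}

We first show that
\begin{equation}\label{eq:second}
\int_{-2R}^{2R}s_2^2f\ge J^2/9 .
\end{equation}
This is a localized form of a known comparison between Fisher informations of first and second order; see \citet{Bobkov24}. Let $\chi$ equal one on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Put $\mathcal Q=P(\chi^4s_1^4)$, so that $\mathcal Q\ge J^2\ge R^{-2}$. We have $(s_1^3f)'=(2s_1^4-3s_1^2s_2)f$. Multiplying by $\chi^4$, integrating by parts and using H\"older's inequality,
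\[
2\mathcal Q=3P(\chi^4s_1^2s_2)-4P(\chi^3\chi's_1^3)\le3\mathcal Q^{1/2}\big(P(\chi^4s_2^2)\big)^{1/2}+\frac4R\mathcal Q^{3/4}.
\]
The last term is at most $4R^{-1/2}\mathcal Q\le\mathcal Q$ when $R\ge16$. Hence $P(\chi^4s_2^2)\ge\mathcal Q/9$, which proves \eqref{eq:second}.

Fix $\ell\in\{1,2\}$. Put
\[
p_\nu=Pb_\nu,\qquad y_\nu=Pb_\nu^{(\ell)}=P(b_\nu s_\ell),\qquad c_\nu=\frac{y_\nu}{p_\nu+R^{-35}},\qquad
\I_\ell=Pg_\ell^{(\ell)}=\sum_\nu\frac{y_\nu^2}{p_\nu+R^{-35}} .
\]
The function $\zeta=\sum_\nu b_\nu$ takes values in $[0,1]$, equals one on $[-2R,2R]$, and vanishes outside $[-4R,4R]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Pg_\ell^2\le\sum_\nu c_\nu^2p_\nu\le\I_\ell\le Ps_\ell^2,\qquad
Pg_\ell^4\le\sum_\nu c_\nu^4p_\nu\le\sum_\nu P(b_\nu s_\ell^4)\le Ps_\ell^4 .
\end{equation}

To bound $\I_\ell$ from below, let $u=(-1)^\ell f^{(\ell)}/(f+R^{-7})$ and $u_\nu=u(\nu R^{-17})$. Then $|u|\le CR^7$ and $|u'|\le CR^{14}$. In particular $|u-u_\nu|\le CR^{-3}$ on the support of $b_\nu$. There are at most $7R^{18}$ indices, so $R^{-35}\sum_\nu u_\nu^2\le CR^{-3}$. Therefore
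\begin{align*}
\I_\ell&\ge\sum_\nu\big(2u_\nu y_\nu-u_\nu^2(p_\nu+R^{-35})\big)
\ge\sum_\nu P\big(b_\nu\{s_\ell^2-(s_\ell-u_\nu)^2\}\big)-CR^{-3}\\
&\ge P(\zeta s_\ell^2)-2P\big(\zeta(s_\ell-u)^2\big)-CR^{-3}.
\end{align*}
Since $s_\ell-u=s_\ell R^{-7}/(f+R^{-7})$, Cauchy--Schwarz and \eqref{eq:mom} give
\[
P\big(\zeta(s_\ell-u)^2\big)\le\sqrt{60}\,\bigg(\int_{-4R}^{4R}\frac{R^{-28}f}{(f+R^{-7})^4}\bigg)^{1/2}\le\sqrt{60}\,(8R\cdot R^{-7})^{1/2}\le CR^{-3}.
\]
Using \eqref{eq:second} and $J\ge1/R$, and taking $R_0$ large, we conclude that $\I_1\ge J/2$ and $\I_2\ge J^2/18$.

Now $\beta=\I_2$ and $\alpha\ge(Pg')^2=\I_1^2$. With \eqref{eq:mom} and \eqref{eq:jensen}, this proves the claims about $\alpha$, $\beta$ and $Ph^2$, and the lower bound on $\sigma_*$.

In case (a), $P_i=P$. Thus $P_ig=0$ and $\Lambda(g^2,g^2)^{1/2}=Pg^2\le\I_1$, which gives $\sigma_*\le(2+\sqrt{18})/J$. In case (b), $f$ is even, so $c_{-\nu}=-c_\nu$ for $\ell=1$. Then $g=g_1$ is odd and $P_ig=0$. Moreover $\Lambda(g^2,g^2)\le Pg^4\le3$, which gives $\sigma_*\le4\sqrt3/J^2+\sqrt{18}/J\le12/J^2$. \qed

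\subsection{Proof of Lemma~\ref{lem:pilot}}

Let $\phi_i$ and $\phi$ be the characteristic functions of $F_i$ and $F$. By \eqref{eq:mom}, $R^{-1}\le J\le(3\PP(|U|\le R))^{1/2}$. Hence there is a point $x_0$ with $\PP(|U-x_0|\le1)\ge1/(6R^3)$. We have
\[
\int_{-1}^1(1-|t|)e^{\mathrm itx}\,dt=\Big(\frac{\sin(x/2)}{x/2}\Big)^2\ge0.9\cdot1\{|x|\le1\}.
\]
Substituting $x=U-x_0$ and taking expectations gives $\int_0^1|\phi|\ge1/(14R^3)$. For $R\ge42$, the set $\{t\in[R^{-4},1]:|\phi(t)|\ge R^{-4}\}$ therefore has measure at least $R^{-4}$. With probability at least $1-1/m^2$, it contains one of the points drawn in Algorithm 1.

Condition on these points, and let $\varphi(x)=|n^{-1}\sum_i\E\exp(\mathrm i\langle x,X^i\rangle)|$. By Lemma~\ref{lem:bern}, with probability at least $1-1/m^2$, we have $|\hat\varphi(x)-\varphi(x)|\le K_R\ve$ for all $x=te_j$ and $x=te_j\pm te_k$ with $t$ among the drawn points. Let $\B_1$ be the intersection of the two events.

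In both cases of (B2),
\[
\Big|\frac1n\sum_i\phi_i(t)^2\Big|=\frac1n\sum_i|\phi_i(t)|^2=:q(t)\ge|\phi(t)|^2 .
\]
Since the columns of $W$ are independent,
\begin{equation}\label{eq:cf}
\varphi(te_j)=|\phi(t)|\,e^{-t^2A_{jj}/2},\qquad
\varphi(te_j\pm te_k)=q(t)\,e^{-t^2(A_{jj}+A_{kk}\pm2A_{jk})/2}.
\end{equation}
On $\B_1$, the choice of $\omega$ gives $|\phi(\omega)|\ge R^{-4}/2-K_R\ve\ge R^{-4}/4$. Hence at $t=\omega$ all quantities in \eqref{eq:cf} are at least $cR^{-8}$, and their logarithms are estimated within $K_R\ve$. If $\hat\varphi$ is replaced by $\varphi$ in step (2), then \eqref{eq:cf} and the trace constraint return exactly $A$. As $\omega\ge R^{-4}$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

Let $\D$ consist of the constant function $1$, the functions $b_\nu,b_\nu',b_\nu''$, and the products $b_\nu b_{\nu'}$. It has at most $K_R$ members. These and their first four derivatives are bounded by $K_R$. For $\psi$ in the span of $\D$, let $\|\psi\|_\D$ be the least $\ell_1$ norm of a coefficient vector representing $\psi$. By \eqref{eq:mean}, Lemma~\ref{lem:bern} and bilinearity, there is an event $\B_2$ of probability at least $1-1/m^2$ on which
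\begin{equation}\label{eq:crude}
|T_{jk}(\psi,\chi;V^{jk})-\Lambda(\psi,\chi)|\le K_R\ve\|\psi\|_\D\|\chi\|_\D
\end{equation}
for all $j\ne k$ and all $\psi,\chi$ in the span. In particular, these functions may depend on the data. Taking $\chi=1$ gives the same bound for $T_j(\psi;v_j)-P\psi$. We work on $\B_1\cap\B_2$.

Let $V,\tilde V\succeq0$ and $D=\tilde V-V$. By Gaussian integration by parts, the derivative of a Gaussian expectation along the segment from $V$ to $\tilde V$ is obtained by applying $\frac12\sum_{l,l'}D_{ll'}\partial_l\partial_{l'}$ to the integrand. Taylor's formula gives
\begin{align}
T_{jk}(\psi,\chi;\tilde V)={}&T_{jk}(\psi,\chi;V)+D_{12}T_{jk}(\psi',\chi';V)+\tfrac12D_{11}T_{jk}(\psi'',\chi;V)\notag\\
&+\tfrac12D_{22}T_{jk}(\psi,\chi'';V)+O\big(K_R\|D\|_F^2\|\psi\|_\D\|\chi\|_\D\big).\label{eq:taylor}
\end{align}
The case $\chi=1$ is the corresponding expansion of $T_j$.

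\medskip
\noindent{\bf The estimated scores.}
Projection onto a convex set is a contraction. Lemma~\ref{lem:pilot} thus gives $\|\tilde V^{jk}-V^{jk}\|_F\le K_R\ve$ and $|\tilde v_j-v_j|\le K_R\ve$. By \eqref{eq:taylor}, the bound \eqref{eq:crude} remains valid with $\tilde V^{jk}$ and $\tilde v_j$ in place of $V^{jk}$ and $v_j$.

The denominators in the definition of $\hat g_\ell$ are at least $R^{-35}$. It follows that each of $g,g',g'',g^2,h,h''$ has $\D$-norm at most $K_R$, and differs from its estimate by at most $K_R\ve$ in that norm. Consequently
\[
|\hat\alpha-\alpha|+|\hat\beta-\beta|+|T_{12}(\hat g^2,\hat g^2;\tilde V^{12})-\Lambda(g^2,g^2)|\le K_R\ve .
\]
By Lemma~\ref{lem:score}, $\alpha,\beta\ge cR^{-2}$ and $\sigma_*\ge2^{-1/2}$. Hence $\hat\alpha,\hat\beta>0$ and $|\hat\sigma-\sigma_*|\le K_R\sqrt\ve\le\sigma_*/2$.

\medskip
\noindent{\bf Off-diagonal entries.}
Since $P_ig=0$ for all $i$, we have $\Lambda(\psi,g)=\Lambda(g,\psi)=0$ for every $\psi$. Write $\hat g=g+(\hat g-g)$. By \eqref{eq:crude}, with all statistics evaluated at $V^{jk}$,
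\[
T_{jk}(\hat g,\hat g)=T_{jk}(g,g)+O(K_R\ve^2),\qquad T_{jk}(\hat g',\hat g')=\alpha+O(K_R\ve),
\]
and each of $T_{jk}(g,g)$, $T_{jk}(\hat g'',\hat g)$ and $T_{jk}(\hat g,\hat g'')$ is $O(K_R\ve)$. Insert these into \eqref{eq:taylor}, where $D_{12}=\tilde V^{jk}_{12}+A_{jk}$, and divide by $\hat\alpha$. This gives
\begin{equation}\label{eq:lin}
\hat A_{jk}-A_{jk}=\alpha^{-1}T_{jk}(g,g;V^{jk})+O(K_R\ve^2)\qquad(j\ne k).
\end{equation}

\medskip
\noindent{\bf Diagonal entries.}
Put $\Delta_j=T_j(h;v_j)-Ph$, which is $O(K_R\ve)$. Applying \eqref{eq:crude} to $\hat h-h$ and $\hat h''$, and then \eqref{eq:taylor},
\[
T_j(\hat h;\tilde v_j)=P\hat h+\Delta_j+\tfrac12\beta(\tilde v_j-v_j)+O(K_R\ve^2).
\]
Hence $\hat A_{jj}-A_{jj}=2\Delta_j/\beta+O(K_R\ve^2)$, up to a term that does not depend on $j$. These differences sum to zero by the trace constraint, so
\begin{equation}\label{eq:diag}
\max_j|\hat A_{jj}-A_{jj}|\le4\beta^{-1}\max_j|\Delta_j|+K_R\ve^2 .
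\end{equation}

\medskip
\noindent{\bf The leading terms.}
These involve only the nonrandom functions $g$ and $h$. Fix $k$ and one of the vectors $\theta$ in \eqref{eq:dev}. With $\xi\sim\N(0,I_m-A)$,
\[
\sum_{l\ne k}\theta_lT_{kl}(g,g;V^{kl})=\frac1n\sum_i\psi(X^i),\qquad
\psi(x)=\E_\xi\Big[g(x_k+\xi_k)\sum_{l\ne k}\theta_l\,g(x_l+\xi_l)\Big].
\]
The coordinates of $X^i+\xi$ are independent with law $P_i$, and $P_ig=0$. Thus $\E\psi(X^i)=0$, and Jensen's inequality gives $\E\psi(X^i)^2\le(P_ig^2)^2\|\theta\|_2^2$. Also $\|\psi\|_\infty\le K_R\|\theta\|_1$. In the same way, $\Delta_j$ is a centered average of a function bounded by $K_R$ whose mean square, averaged over the rows, is at most $Ph^2\le\beta$.

Apply Lemma~\ref{lem:bern} with $x=7\log m$ to these averages, of which there are at most $3m^2$. On an event $\B_3$ of probability at least $1-1/m^2$, for all $j$, $k$ and $\theta$,
\[
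\Big|\sum_{l\ne k}\theta_lT_{kl}(g,g;V^{kl})\Big|\le C\Lambda(g^2,g^2)^{1/2}\ve\|\theta\|_2+K_R\ve^2\|\theta\|_1,
\qquad|\Delta_j|\le C\sqrt\beta\,\ve+K_R\ve^2 .
\]
Combining these bounds with \eqref{eq:lin} and \eqref{eq:diag} proves \eqref{eq:dev} on $\B_0=\B_1\cap\B_2\cap\B_3$. \qed

\subsection{Proof of Lemma~\ref{lem:contr}}

Let $\chi$ be bounded and measurable, and put $\bar\chi(y)=\E\chi(y+N)$. This function is smooth, and with $s=-f_a'/f_a$,
\[
\partial_j\bar\chi(y)=\E[\chi(y+N)s(N_j)].
\]
The variables $s(N_j)/\sqrt{J_a}$ are orthonormal, so Bessel's inequality gives $\|\nabla\bar\chi(y)\|_2^2\le J_a\E\chi(y+N)^2$. By the Gaussian Poincar\'e inequality,
\[
\var\bar\chi(Y)\le\|\Sigma\|_2\,\E\|\nabla\bar\chi(Y)\|_2^2\le\eta\,\E\chi(Y+N)^2 .
\]
If $\psi(Y)$ is centered, it follows that
\[
\E[(\T\psi)\,\chi(Y+N)]=\operatorname{Cov}\big(\psi(Y),\bar\chi(Y)\big)\le\big(\eta\,\E\psi(Y)^2\,\E\chi(Y+N)^2\big)^{1/2}.
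\]
Bounded functions are dense in $L^2$, which proves (i).

In (ii), $\T$ is the tensor product of the corresponding operators for the two blocks. By (i), each has norm at most $\sqrt\eta$ on centered functions. The hypothesis places $\psi$ in the Hilbert tensor product of the two centered subspaces, on which $\T$ has norm at most $\eta$. \qed

\end{document}
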